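\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\rf}{r_{srk}^f(m,k,t)}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\srk}{srk}

\begin{document}

\title{Square-Root and Logarithmic Corrections to the Plotkin-type Bound for Function-Correcting Sum-Rank Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Function-correcting sum-rank codes protect a function of $k$ matrices in $\F_q^{m\times m}$ against $t$ sum-rank errors. For a surjective linear function with $l$ output matrices, the Plotkin-type bound of Sampath, Ummer and Rajan on the redundancy is a main term, linear in $t$, minus a loss of order $k$. In this paper, we show how far this bound can be improved when $m\ge2$. First, the smallest loss that is valid for all such functions and all $t$ is $\min\{\sqrt{kl},lm\}$, up to absolute multiplicative and additive constants. Second, for intermediate $t$ the redundancy has a logarithmic term that Plotkin-type bounds miss. Suppose that $j\ge2$ divides $m$ and $lm^2q^{j-1}\le t\le mq^j/(8j)$, which requires $q\ge8jlm$. Then the least redundancy of a surjective linear function exceeds $2t/m$ by at least $\Delta/2-2$ and at most $\Delta+1$, where $\Delta=\max\{lj-k/j,0\}$. The main tool is the bound $d\le nm-js$ on the minimum distance of any sum-rank code with $q^{m(s+1)}$ codewords and $n\ge2sq^{j-1}$ blocks. This bound is attained whenever $j$ divides $m$ and $n<q^j$.
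\end{abstract}

\section{Introduction}
A function-correcting code (FCC), as defined by Lenz \textit{et al.} \cite{LBWY}, appends redundancy to a message so that one prescribed function of the message survives channel errors. The least redundancy that suffices is the \textit{optimal redundancy}. A standard way to bound it from below is Plotkin's averaging argument, applied to the distance requirement matrix (DRM) of the function. Simplified forms of this bound are known for linear functions \cite{PR} and for arbitrary functions \cite{JHUR}.

Kammila and Rajan \cite{SS} introduced FCCs for the sum-rank distance and proved Plotkin-type bounds for them. Sampath, Ummer and Rajan \cite{SUR} gave simplified bounds for the $b$-symbol and sum-rank distances. They also sharpened the sum-rank bound for linear functions by using the mean rank of a random matrix. The sharpened bound has two limitations. It decreases linearly with the message length $k$. Also, like the DRM bound from which it follows, it estimates the rank of a redundancy block by its Hamming weight over $\F_{q^m}$. We determine the size of both effects.

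The second effect concerns long sum-rank codes of large distance. For $n$ blocks of size $m\times m$ and $q^{m(s+1)}$ codewords, the Singleton bound gives $d\le nm-s$ \cite{BGR}. When $nm\le q^m$, no bound induced by the Hamming distance does better, because Reed--Solomon codes exist. Bounds on the length of maximum sum-rank distance codes \cite{BGR,AZ} address when equality is impossible. The strong Singleton-like bounds of \cite{LCJ} come from covering codes and are aimed at distances that are small compared with the length. Linear and semidefinite programming bounds were developed in \cite{AGKP,AKPZ}. Our code bound uses inequalities of Delsarte type, so it can be viewed as an explicit dual solution of the linear program in \cite{AGKP}. To our knowledge, this solution and the optimality of the codes that meet it have not been published before.

The contributions of this paper are listed below. Throughout, $m\ge2$, and all lower bounds allow nonlinear encodings.
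\begin{itemize}
\item For surjective linear functions over any $\F_q$, we replace the loss of order $k$ in \cite{SUR} by one of order $\min\{\sqrt{kl},lm\}$. This is optimal, up to absolute constants, among losses that do not depend on $t$ or on the function. For bijective linear functions, the bound of \cite{SUR} is attained within two blocks for infinitely many $t$.
\item We prove that $d\le nm-js$ for every code with $q^{m(s+1)}$ codewords and $n\ge2sq^{j-1}$ blocks. If also $j\mid m$ and $n<q^j$, then linearized Reed--Solomon codes over $\F_{q^j}$, read over $\F_q$, attain this bound.
\item We deduce that every surjective linear function needs redundancy at least $2t/m+lj-2\sqrt{kl}-1$ when $j\le m$ and $t\ge lm^2q^{j-1}$.
\item When $j\ge2$, $j\mid m$ and $lm^2q^{j-1}\le t\le mq^j/(8j)$, we determine the least possible excess over $2t/m$ within a factor of two and an additive constant. In this range the excess can be avoided, apart from rounding, once $k\ge lj^2$. For $k\ge lj$ we also find the optimal redundancy of explicit linear functions to within one block.
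\end{itemize}

\subsection{Organization}
Section \ref{sec_prelim} recalls the definitions and the known bounds. Section \ref{sec_sqrt} proves the square-root bound and its tightness. Section \ref{sec_log} proves the bound for long codes and applies it to FCCs. Section \ref{sec_constr} gives the matching constructions, and Section \ref{sec_concl} lists the remaining gaps.

\noindent\textit{Notations:} We write $[n]=\{1,\dots,n\}$, $[x]^+=\max\{x,0\}$ and $\M=\F_q^{m\times m}$. The integers $k\ge l\ge1$, $t\ge1$ and $m\ge2$ keep their meanings throughout, and
\[
Q=q^m,\qquad \theta=m(1-Q^{-1}),\qquad E=q^{m^2l},\qquad c_q=\sqrt{2q/(q-1)}\le2 .
\]
Linear means $\F_q$-linear.

\section{Preliminaries}\label{sec_prelim}
\subsection{Sum-rank distance}
The weight of $\mathbf X=(\mathbf X_1,\dots,\mathbf X_n)\in\M^n$ is $\srk(\mathbf X)=\sum_i\rk(\mathbf X_i)$, and $d_{srk}(\mathbf X,\mathbf Y)=\srk(\mathbf X-\mathbf Y)$. For a subspace $T\subseteq\M^n$, let $D(T)$ be the largest weight of an element of $T$.

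Let $\rho_b$ be the mean rank of a uniformly random $b\times b$ matrix over $\F_q$. The $i$th column from the right lies in the span of the columns before it with probability at most $q^{-i}$. Hence
\begin{equation}\label{eq:mean}
\rho_b\ge\max\{b/2,\;b-1\}.
\end{equation}

\subsection{Function-correcting codes under the sum-rank distance}
\begin{defn}[\cite{SS}]
Let $f$ be a function on $\M^k$. A map $\mathbf p:\M^k\to\M^r$ defines a function-correcting sum-rank code (FCSRC) for $f$ with redundancy $r$ if
\[
d_{srk}(\mathbf U,\mathbf V)+d_{srk}(\mathbf p(\mathbf U),\mathbf p(\mathbf V))\ge2t+1
\quad\text{whenever } f(\mathbf U)\ne f(\mathbf V).
\]
The least such $r$ is denoted by $\rf$.
\end{defn}

\begin{lem}[\cite{SS}]\label{lem:basic}
(a) If $f$ is not constant, then $\rf\ge2t/m$.

(b) Every list $\mathbf P_1,\dots,\mathbf P_M\in\M^r$ satisfies $\sum_{\alpha,\beta\in[M]}d_{srk}(\mathbf P_\alpha,\mathbf P_\beta)\le r\theta M^2$.
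\end{lem}
Part (a) holds because some two messages at distance one have different values. Part (b) holds because rank is at most the number of nonzero rows, and each row takes at most $Q$ values.

The main term of the known bounds for linear functions is
\[
P(t)=\frac{(2t+1)(1-E^{-1})}{\theta}.
\]
\begin{lem}[{\cite[Corollary 2]{SUR}}]\label{lem:SUR}
Let $f:\M^k\to\M^l$ be surjective and linear, and let $s_f$ be the sum of the weights of the elements of $\ker f$. Then
\[
\rf\ge P(t)-\frac{k\rho_m}{\theta}+\frac{s_f}{\theta q^{m^2k}} .
\]
\end{lem}
The last term is at most $km/(\theta E)$. By \eqref{eq:mean}, the bound therefore falls below $P(t)$ by an amount of order $k$.

\section{Plotkin-type Bound with a Square-Root Loss}\label{sec_sqrt}
We average over a complement of $\ker f$ whose elements have small weight. Under the Hamming distance an information set provides such a complement. Here a linear function may take only a little information from each block, and the following lemma replaces the information set. Its row-versus-column argument is related to the inequalities between maximal ranks of tensor slices in \cite{BCLSZ} and to the covering radius bounds in \cite{BR}. Part (b) is needed in Section \ref{sec_log}.

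\begin{lem}\label{lem:compl}
Let $f:\M^k\to\M^l$ be surjective and linear.

(a) The map $f$ is bijective on some subspace $T$ with $D(T)\le c_qm\sqrt{kl}$.

(b) If $q\ge m$ and $a$ is a positive integer, then $f$ is injective on some subspace $T$ with
\[
\dim T-aD(T)\ge(lm^2-ka^2)/2 .
\]
\end{lem}
\begin{IEEEproof}
We first treat one block. Let $\phi:\M\to W$ be linear and onto, with $\dim W=w$. Let $W_i$ be the image of the matrices supported on the first $i$ rows, and put $h_i=\dim(W_i/W_{i-1})$. Then $\sum_ih_i=w$, and
\[
\psi_i(\mathbf v)=\phi(\mathbf e_i\mathbf v^{\top})+W_{i-1}
\]
maps $\F_q^m$ onto $W_i/W_{i-1}$. Here $\mathbf e_i$ is the $i$th unit vector.

Let $\nu(\phi)$ be the least value of $D(T)$ over subspaces $T$ with $\phi(T)=W$. We claim that $\nu=\nu(\phi)$ satisfies
\begin{equation}\label{eq:one}
w\ge(1-q^{-1})\,\nu(\nu+1)/2 .
\end{equation}
We use induction on $w$, the case $w=0$ being clear. Let $w>0$ and $I=\{i:h_i>0\}$. The matrices supported on the rows in $I$ map onto $W$, so $|I|\ge\nu$. For uniform $\mathbf v$ and $i\in I$, we have $\psi_i(\mathbf v)\ne0$ with probability at least $1-q^{-1}$. Fix $\mathbf v$ for which this holds for at least $(1-q^{-1})|I|$ indices. The corresponding vectors $\phi(\mathbf e_i\mathbf v^\top)$ are linearly independent. Thus $L=\{\mathbf u\mathbf v^\top:\mathbf u\in\F_q^m\}$ satisfies $\dim\phi(L)\ge(1-q^{-1})\nu>0$. Since $D(L)=1$, the induced map $\phi':\M\to W/\phi(L)$ has $\nu(\phi')\ge\nu-1$. The induction hypothesis for $\phi'$ now gives \eqref{eq:one}. Passing to a complement of the kernel, we see that $\phi$ is bijective on a subspace with $D\le c_q\sqrt w$.

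Next let $q\ge m$, and put $R=\sum_i[h_i-a]^+$. We exhibit two subspaces on which $\phi$ is injective.

Let $I'=\{i:h_i>a\}$. The matrices supported on the rows in $I'$ have rank at most $|I'|$, and their image has dimension at least $\sum_{i\in I'}h_i$. They therefore contain a subspace $T'$ on which $\phi$ is injective and $\dim T'-aD(T')\ge R$.

Now choose $\mathbf v_1,\dots,\mathbf v_a$ in turn so that, for every $i$ with $h_i\ge x$, the vector $\psi_i(\mathbf v_x)$ is outside the span of $\psi_i(\mathbf v_1),\dots,\psi_i(\mathbf v_{x-1})$. Each step excludes at most $m\le q$ proper subspaces, and these cannot cover $\F_q^m$. The matrices $\mathbf e_i\mathbf v_x^\top$ with $x\le\min\{a,h_i\}$ have independent images. Their span $T''$ has dimension $w-R$ and $D(T'')\le a$, so $\dim T''-aD(T'')\ge w-R-a^2$.

Hence one of $T',T''$ satisfies $\dim T-aD(T)\ge(w-a^2)/2$.

Finally we combine the blocks. Let $V_i$ be the image under $f$ of the messages supported on the first $i$ blocks. The $i$th block induces a surjection $\phi_i:\M\to V_i/V_{i-1}$, whose rank we call $w_i$. Then $\sum_iw_i=lm^2$. If $\phi_i$ is injective on $T_i$ for each $i$, then $f$ is injective on $T_1\times\dots\times T_k$, as one sees from the last nonzero block. Both $\dim$ and $D$ add over the factors. This proves (b), and (a) follows from $\sum_i\sqrt{w_i}\le m\sqrt{kl}$.
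\end{IEEEproof}

\begin{thm}\label{thm:sqrt}
Every surjective linear function $f:\M^k\to\M^l$ satisfies
\[
\rf\ge P(t)-\frac m\theta\min\bigl\{c_q\sqrt{kl},\;(1-q^{-1})lm\bigr\}.
\]
\end{thm}
\begin{IEEEproof}
Let $f$ be bijective on a subspace $T$ of mean weight $\mu$. Sum the FCSRC condition over the ordered pairs of distinct elements of $T$. Lemma \ref{lem:basic}(b) gives
\[
(2t+1)(E^2-E)\le\mu E^2+r\theta E^2,
\]
that is, $r\ge P(t)-\mu/\theta$. Lemma \ref{lem:compl}(a) allows $\mu\le c_qm\sqrt{kl}$. Alternatively, we can span $T$ by $lm^2$ messages that each have a single nonzero entry. Then $\mu\le(1-q^{-1})lm^2$.
\end{IEEEproof}

\subsection{Tightness of the square-root loss}
For $y\in\M^l$, let $\omega(y)=\min\{\srk(\mathbf U):f(\mathbf U)=y\}$, and let $\bar\omega$ be the mean of $\omega$ over $\M^l$. The next proof first finds a design with signed multiplicities and then adds copies of the complete design. This device is due to Graver and Jurkat \cite{GJ} and Wilson \cite{Wi}.

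\begin{thm}\label{thm:design}
For every surjective linear function $f:\M^k\to\M^l$, there are infinitely many $t$ such that
\[
\rf\le P(t)-\bar\omega/\theta+2 .
\]
\end{thm}
\begin{IEEEproof}
All matrices indexed by $\M^l$ in this proof are integral and symmetric, with zero diagonal. Write $[xy]$ for the adjacency matrix of the single edge $\{x,y\}$. For a partition $\pi$ of $\M^l$ into $Q$ classes of equal size, let $A_\pi$ be the sum of $[xy]$ over the pairs that lie in a common class. Its row sums equal $\beta=E/Q-1$. Let $\mathcal L$ be the integer span of the matrices $A_\pi$.

We first show that $\mathcal L$ contains every matrix with zero row sums. Take distinct points $x,y,z,w$. Since $Q\ge4$ and $E/Q\ge4$, we can distribute the other points so that three classes lack $2$, $1$ and $1$ points and the rest are full. Let $(xy|z|w)$ be the matrix $A_\pi$ obtained by filling these three classes as indicated. Then
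\begin{equation}\label{eq:trade}
(xy|z|w)+(zw|x|y)-(xw|z|y)-(zy|x|w)=[xy]+[zw]-[xw]-[zy].
\end{equation}
Now take a matrix with zero row sums and name three points $1,2,3$. Using $[xy]+[12]-[x2]-[1y]$, clear every edge that avoids $1$ and $2$. Using $[x2]+[13]-[x1]-[23]$, clear every edge $\{x,2\}$ with $x\notin\{1,2,3\}$. What remains has zero row sums and is supported on $\{2,3\}$ and the edges at $1$. It vanishes on $\{1,x\}$ for $x\notin\{2,3\}$, and then also on the remaining triangle. By \eqref{eq:trade}, the original matrix is in $\mathcal L$.

For $y\ne y'$ put $G(y,y')=\lfloor(\omega(y-y')-1)/m\rfloor$. The matrix $G$ has a constant row sum $g$, and $mg\ge E(\bar\omega-m)$. Let $\delta$ be the remainder of $g$ modulo $\beta$. If $E$ is odd, then $g$ and $\beta$ are even, and so is $\delta$. Hence a $\delta$-regular simple graph on $\M^l$ exists. Let $H$ be its adjacency matrix. The row sums of $G-H$ all equal the same multiple of $\beta$. Subtracting that multiple of one $A_\pi$ shows that $G-H=\sum_\pi z_\pi A_\pi$ for some integers $z_\pi$.

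For large $N$, take $N+z_\pi$ copies of every partition $\pi$, and let $r$ be the total number of partitions taken. By symmetry, $N\sum_\pi A_\pi$ has a constant off-diagonal entry $\lambda$. So distinct points $y,y'$ share a class in exactly $\lambda+G(y,y')-H(y,y')$ of the $r$ partitions. Label the classes of each partition by the elements of a copy of the field $\F_Q$ inside $\M$. Distinct labels then differ by a matrix of rank $m$. Let $\mathbf p(\mathbf U)$ be the list of the $r$ labels of $f(\mathbf U)$. Codewords with values $y\ne y'$ are at distance at least
\[
\omega(y-y')+m\bigl(r-\lambda-G(y,y')\bigr)\ge m(r-\lambda)+1 .
\]
We have thus built an FCSRC for $t=\lfloor m(r-\lambda)/2\rfloor$.

Comparing row sums gives $r\beta=\lambda(E-1)+g-\delta$. Therefore
\[
\theta P(t)\ge m(r-\lambda)(1-E^{-1})=r\theta+\frac{m(g-\delta)}{E}\ge r\theta+\bar\omega-m(1+Q^{-1}).
\]
Since $m(1+Q^{-1})/\theta=(Q+1)/(Q-1)<2$, the stated bound follows. The same inequality shows that $t\to\infty$ as $N\to\infty$.
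\end{IEEEproof}

\begin{cor}\label{cor:loss}
Let $\Lambda$ be the least number such that $\rf\ge P(t)-\Lambda$ for all $t$ and all surjective linear $f:\M^k\to\M^l$. Then
\[
\tfrac14\min\{\sqrt{kl},lm\}-2\le\Lambda\le\tfrac83\min\{\sqrt{kl},lm\}.
\]
If $k\le lm^2$, then also $\Lambda\ge\sqrt{kl}-2k/m-2$.
\end{cor}
\begin{IEEEproof}
The upper bound is Theorem \ref{thm:sqrt}, since $m/\theta\le4/3$. For the lower bounds, Theorem \ref{thm:design} gives $\Lambda\ge\bar\omega/m-2$ for every $f$.

If $k\le lm^2$, put $b=\lfloor m\sqrt{l/k}\rfloor\ge1$. Let $f$ output the leading $b\times b$ submatrix of every block, together with any $lm^2-kb^2$ further entries. Then $\bar\omega\ge k\rho_b$. By \eqref{eq:mean}, this is at least $m\sqrt{kl}/4$ and at least $m\sqrt{kl}-2k$.

If $k\ge lm^2$, let $f$ output one entry from each of $lm^2$ blocks. Then $\bar\omega=(1-q^{-1})lm^2$.
\end{IEEEproof}

The last function meets Theorem \ref{thm:sqrt} within two blocks for infinitely many $t$. At the other extreme $k=l$, we have $\bar\omega=k\rho_m$ and $s_f=0$. So for bijective linear functions, Lemma \ref{lem:SUR} itself is met within two blocks for infinitely many $t$. Any substantial further improvement must therefore depend on $t$.

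\section{A Logarithmic Term Beyond the Plotkin-type Bounds}\label{sec_log}
Plotkin's argument averages ranks. We instead count vectors in the kernels of $s$ blocks at once. For a single block, kernel size was used as a rank-metric substitute for total weight in \cite{ABNR}. Let $e_s$ denote the elementary symmetric polynomial of degree $s$, with $e_0=1$. The following lemma uses the fact that kernel dimensions are integers, which is what makes the final bound exact.

\begin{lem}\label{lem:sym}
Let $s,j\ge1$ and $c_1,\dots,c_n\ge0$ be integers with $\sum_ic_i\le js-1$. Put $x_i=q^{c_i}-1$ and $y=q^{j-1}-1$. Then $e_s(x_1,\dots,x_n)\le y\,e_{s-1}(x_1,\dots,x_n)$.
\end{lem}
\begin{IEEEproof}
If $j=1$ or $n=0$, then fewer than $s$ of the $x_i$ are nonzero, and $e_s=0$. Let $j\ge2$ and use induction on $n$.

Suppose that some $c_i\ge j$, say $c_n\ge j$. Then $s\ge2$ and $\sum_{i<n}c_i\le j(s-1)-1$. Write $e'_u=e_u(x_1,\dots,x_{n-1})$. The induction hypothesis applies with both $s$ and $s-1$, so
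\[
e_s=e'_s+x_ne'_{s-1}\le y\,(e'_{s-1}+x_ne'_{s-2})=y\,e_{s-1}.
\]

Otherwise all $c_i\le j-1$, and convexity gives $x_i\le yc_i/(j-1)$. If $|S|=s-1$ and $\prod_{i\in S}x_i\ne0$, then $\sum_{i\notin S}c_i\le js-1-(s-1)=(j-1)s$, and hence $\sum_{i\notin S}x_i\le sy$. Therefore
\[
s\,e_s=\sum_{|S|=s-1}\Bigl(\prod_{i\in S}x_i\Bigr)\sum_{i\notin S}x_i\le sy\,e_{s-1}.
\]
\end{IEEEproof}

\begin{thm}\label{thm:code}
Let $s,j\ge1$ be integers, and suppose that
\begin{equation}\label{eq:len}
n>s-1+\frac{Q+1}{Q-1}\,s\,(q^{j-1}-1).
\end{equation}
Then every list of $q^{m(s+1)}$ elements of $\M^n$ has two entries at distance at most $nm-js$. Condition \eqref{eq:len} holds whenever $n\ge2sq^{j-1}$.
\end{thm}
\begin{IEEEproof}
Let the list be $\mathbf X^1,\dots,\mathbf X^M$, where $M=Q^{s+1}$. Let $c_i(\alpha,\beta)=m-\rk(\mathbf X^\alpha_i-\mathbf X^\beta_i)$. Then $x_i(\alpha,\beta)=q^{c_i(\alpha,\beta)}-1$ is the number of nonzero vectors $\mathbf v$ with $\mathbf X_i^\alpha\mathbf v=\mathbf X_i^\beta\mathbf v$. For $S\subseteq[n]$ define
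\[
A_S=\sum_{\alpha,\beta}\prod_{i\in S}x_i(\alpha,\beta),\qquad
B_S=\sum_{\alpha\ne\beta}\prod_{i\in S}x_i(\alpha,\beta)=A_S-M(Q-1)^{|S|}.
\]

A choice of nonzero vectors $(\mathbf v_i)_{i\in S}$ partitions $[M]$ according to the value of $(\mathbf X^\alpha_i\mathbf v_i)_{i\in S}$. The number $A_S$ is the sum, over all choices, of the squared sizes of the cells. For a new index $i\notin S$, each of the $Q-1$ choices of $\mathbf v_i$ splits every cell into at most $Q$ parts. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
A_{S\cup\{i\}}\ge\frac{Q-1}{Q}A_S .
\end{equation}

Let $|S|=s-1$ and $Z=M(Q-1)^{s-1}$. Starting from $A_\emptyset=M^2$, inequality \eqref{eq:cs} gives $A_S\ge Q^2Z$. Thus $B_S\ge(Q^2-1)Z>0$. Applying \eqref{eq:cs} once more, we obtain for every $i\notin S$
\[
B_{S\cup\{i\}}\ge\frac{Q-1}{Q}(B_S+Z)-(Q-1)Z
=\frac{Q-1}{Q}\bigl(B_S-(Q-1)Z\bigr)\ge\frac{Q-1}{Q+1}B_S .
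\]
Note that $n\ge s$ by \eqref{eq:len}. Summing over all $S$ and $i$ gives
\begin{equation}\label{eq:ratio}
s\sum_{\alpha\ne\beta}e_s\bigl(x(\alpha,\beta)\bigr)\ge(n-s+1)\frac{Q-1}{Q+1}\sum_{\alpha\ne\beta}e_{s-1}\bigl(x(\alpha,\beta)\bigr)>0 .
\end{equation}

If all distances exceed $nm-js$, then $\sum_ic_i(\alpha,\beta)\le js-1$ whenever $\alpha\ne\beta$. Lemma \ref{lem:sym} and \eqref{eq:ratio} then give $s(q^{j-1}-1)\ge(n-s+1)(Q-1)/(Q+1)$, contrary to \eqref{eq:len}. The last assertion follows from $1<(Q+1)/(Q-1)<2$.
\end{IEEEproof}

For $j=1$ this is the Singleton bound. Each further factor of $q$ in the length lowers the bound by another $s$.

\subsection{Lower bounds on the optimal redundancy}
\begin{thm}\label{thm:lower}
Let $j\in[m]$ and $t\ge lm^2q^{j-1}$.

(a) Every function $f$ on $\M^k$ with at least $q^{m^2l}$ values satisfies
\[
\rf\ge 2t/m+lj-k-1 .
\]

(b) Every surjective linear $f:\M^k\to\M^l$ satisfies
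\[
\rf\ge 2t/m+lj-c_q\sqrt{kl}-1 .
\]

(c) If moreover $j\mid m$ and $q\ge m$, then every such linear $f$ satisfies
\[
\rf\ge 2t/m+\tfrac12[lj-k/j]^+-2 .
\]
\end{thm}
\begin{IEEEproof}
Put $r=\rf$. By Lemma \ref{lem:basic}(a), $r\ge2lmq^{j-1}$. Let $1\le s\le lm-1$, and suppose that $q^{m(s+1)}$ messages have distinct values and pairwise distances at most $D$. Theorem \ref{thm:code} applies to their redundancy vectors and yields
\begin{equation}\label{eq:master}
rm\ge2t+1+js-D .
\end{equation}
For (a), take $s=lm-1$ and $D=km$. For (b), take the same $s$ and the subspace of Lemma \ref{lem:compl}(a).

For (c), take $T$ from Lemma \ref{lem:compl}(b) with $a=m/j$. We claim that
\[
rm\ge2t+\frac{\dim T}{a}-D(T)-2j .
\]
If $\dim T\ge2m$, this follows from \eqref{eq:master} with $s=\lfloor\dim T/m\rfloor-1$. Otherwise it follows from $rm\ge2t$. Now $\dim T/a-D(T)\ge m(lj-k/j)/2$ and $j\le m$. Together with $r\ge2t/m$, this proves (c).
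\end{IEEEproof}

In contrast, the DRM bound of \cite{SS} and its simplifications in \cite{SUR} never exceed $(2t+1)/\theta$, for any function. This quantity is less than $2t/m+1$ whenever $2t/m\le q^m/8$.

\section{Constructions Attaining the Logarithmic Term}\label{sec_constr}
Our constructions use known codes from skew polynomial rings. Polynomials $h_i$ of degree one below give the linearized Reed--Solomon codes of Mart\'inez-Pe\~nas \cite{MP}. Higher degrees were used by Sheekey \cite{Sh} and by Neri and Santonastaso \cite{NS}.

Let $\F$ be a finite field, let $\mathbb K$ be its extension of degree $a$, and let $\sigma$ generate $\mathrm{Gal}(\mathbb K/\F)$. Put $\mathcal R=\mathbb K[x;\sigma]$. We use the following standard fact \cite{Sh}. If $h\in\F[z]$ is monic and irreducible and $h\ne z$, then $h(x^a)$ is central, and $\mathcal R/\mathcal Rh(x^a)$ is isomorphic, as an $\F$-algebra, to the algebra of $a\times a$ matrices over $\F[z]/(h)$. We include the short proof of the distance estimate, since we need to mix degrees.

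\begin{lem}\label{lem:skew}
Let $h_1,\dots,h_n\in\F[z]$ be distinct monic irreducible polynomials other than $z$. Let $0\ne g\in\mathcal R$, and let $g_i$ be the matrix of $g$ modulo $h_i(x^a)$. Then
\[
\sum_{i=1}^n\deg(h_i)\,(a-\rk g_i)\le\deg g .
\]
\end{lem}
\begin{IEEEproof}
Put $\mathcal A_i=\mathcal R/\mathcal Rh_i(x^a)$. By the Chinese remainder theorem, $\mathcal R$ maps onto $\prod_i\mathcal A_i$. Hence $\mathcal R/\mathcal Rg$ maps onto $\prod_i\mathcal A_i/\mathcal A_ig_i$. These spaces have $\F$-dimensions $a\deg g$ and $\sum_ia\deg(h_i)(a-\rk g_i)$, respectively.
\end{IEEEproof}

An $a\times a$ matrix over $\F_{q^j}$ can be read as an $aj\times aj$ matrix over $\F_q$, and this multiplies its rank by $j$. Apply Lemma \ref{lem:skew} with $\F=\F_{q^j}$, with $n<q^j$ polynomials $h_i$ of degree one, and with all $g$ of degree less than $K$. We obtain a list $\mathcal C(a,j,K)$ of $q^{ajK}$ words, each with $n$ blocks of size $aj\times aj$ over $\F_q$. Its pairwise distances are at least
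\begin{equation}\label{eq:lrs}
naj-j(K-1).
\end{equation}
Taking $a=m/j$ and $K=s+1$ shows that Theorem \ref{thm:code} is sharp.

\begin{cor}\label{cor:exact}
Let $s\ge1$ and $j\mid m$, and let $n<q^j$ satisfy \eqref{eq:len}. The largest minimum distance of a code in $\M^n$ with $q^{m(s+1)}$ codewords is exactly $nm-js$.
\end{cor}

The same codes give an upper bound for arbitrary functions and every $m$.

\begin{thm}\label{thm:upper}
Let $f$ be a function on $\M^k$ with at most $q^{m^2l}$ values, and let $j\in[m]$. Put $\kappa=1$ if $j\mid m$ and $\kappa=9$ otherwise. If $n=\lceil2t/m\rceil+\kappa lj$ is less than $q^j$, then $\rf\le n$.
\end{thm}
\begin{IEEEproof}
Distinct messages are at distance at least one. So it suffices to assign to the function values words of $\M^n$ with pairwise distances at least $nm-\kappa jlm\ge2t$. If $j\mid m$, use $\mathcal C(m/j,j,lm)$. If $j\nmid m$ and $m<6j$, use $\mathcal C(1,m,lm)$.

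In the remaining case, put $a=\lfloor m/(3j)\rfloor\ge2$, so that $m\le9ja/2$. Let $u=\min\{a,j\}$ and $v=\max\{a,j\}$. Since $m\ge3uv$, we have $m-v(2u+1)\ge u(u-1)$. Every integer that is at least $u(u-1)$ is a nonnegative integer combination of $u$ and $u+1$. Hence $m=v_1u+v_2(u+1)$ with $v_1,v_2\ge v$. In other words, $m=a_1j_1+a_2j_2$ with $a_i\ge a$ and $j_i\ge j$.

Encode the function value in each of the codes $\mathcal C(a_i,j_i,\lceil lm^2/(a_ij_i)\rceil)$, and join corresponding blocks into block-diagonal matrices. By \eqref{eq:lrs}, the distances are at least $nm-2lm^2/a\ge nm-9jlm$.
\end{IEEEproof}

\subsection{Optimal redundancy of linear functions}
Over a fixed field, Theorems \ref{thm:lower} and \ref{thm:upper} give the following second-order term.

\begin{cor}\label{cor:log}
Fix $q$ and let $t\to\infty$, with $m,k,l$ depending on $t$. Assume that $2t\le q^m$, $\log(lm)=o(\log t)$ and $k=o(l\log^2t)$. Then every surjective linear $f:\M^k\to\M^l$ satisfies
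\[
(1-o(1))\,l\log_qt\le\rf-\frac{2t}{m}\le(9+o(1))\,l\log_qt .
\]
The constant $9$ can be replaced by $1$ if $m$ has a divisor $j\ge\log_q(2t)$ with $j=(1+o(1))\log_qt$.
\end{cor}
\begin{IEEEproof}
Apply Theorem \ref{thm:lower}(b) with $j=1+\lfloor\log_q(t/(lm^2))\rfloor$. Apply Theorem \ref{thm:upper} with $j=\lceil\log_q(2t)\rceil$, or with the given divisor. For large $t$, all these values lie in $[m]$, and in the upper bound $n\le t+9lj<2t\le q^j$.
\end{IEEEproof}

Over large fields we can also see where the logarithmic term disappears. A function that is spread over many blocks can use the weight of the message to compensate for singular redundancy blocks.

\begin{thm}\label{thm:window}
Let $j\ge2$ divide $m$, put $\Delta=[lj-k/j]^+$, and suppose that
\begin{equation}\label{eq:window}
lm^2q^{j-1}\le t\le\frac{mq^j}{8j}.
\end{equation}
Then, with the minimum taken over surjective linear $f:\M^k\to\M^l$,
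\[
\frac{2t}{m}+\frac\Delta2-2\le\min_f\rf\le\Bigl\lceil\frac{2t}{m}+\Delta\Bigr\rceil .
\]
If $k\ge lj$, then some coordinate projection $f$ satisfies
\[
\frac{2t}{m}+\Delta-1<\rf\le\Bigl\lceil\frac{2t}{m}+\Delta\Bigr\rceil .
\]
In particular, its optimal redundancy equals $2t/m+\Delta$ whenever this number is an integer.
\end{thm}
\begin{IEEEproof}
Condition \eqref{eq:window} implies $q\ge8jlm$. Thus $q\ge m$ and $q>lj^2$, and the first lower bound is Theorem \ref{thm:lower}(c).

Put $a=m/j$, $N=lj^2$ and $k'=\min\{k,N\}$, so that $(N-k')a=m\Delta$. Cut every message block into $j^2$ tiles of size $a\times a$. Select $N$ tiles from the first $k'$ blocks, with at least one from each of these blocks. Let $f$ output the $Na^2=lm^2$ entries of the selected tiles.

Let $r=\lceil2t/m+\Delta\rceil$. By \eqref{eq:window}, $r\le4t/m\le q^j/(2j)$, so there are at least $r$ monic irreducible polynomials of degree $j$ over $\F_q$. Use Lemma \ref{lem:skew} with $\F=\F_q$, with $N$ polynomials of degree one and $r$ polynomials of degree $j$.

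By that lemma, no nonzero $g$ of degree less than $Na$ has all of its first $N$ matrices equal to zero. Counting dimensions, we find for each message $\mathbf U$ a unique $g$ of degree less than $Na$ whose first $N$ matrices are the selected tiles $\mathbf Y_1,\dots,\mathbf Y_N$ of $\mathbf U$. Let $\mathbf p(\mathbf U)\in\M^r$ consist of the other $r$ matrices of $g$, read over $\F_q$. The map $\mathbf p$ is linear. If $f(\mathbf U)\ne0$, Lemma \ref{lem:skew} gives
\[
rm-\srk(\mathbf p(\mathbf U))\le Na-1-\sum_{i=1}^N(a-\rk\mathbf Y_i)=\sum_{i=1}^N\rk\mathbf Y_i-1 .
\]
In each of the first $k'$ blocks, bound the rank of one selected tile by the rank of the block. Bound the rank of every other tile by $a$. This gives $\sum_i\rk\mathbf Y_i\le\srk(\mathbf U)+m\Delta$. Hence
\[
\srk(\mathbf U)+\srk(\mathbf p(\mathbf U))\ge rm-m\Delta+1\ge2t+1,
\]
which proves the upper bounds.

If $k\ge lj$, then $N\le jk'$, so all tiles can be selected within the first $a$ rows of their blocks. The messages supported on these tiles form a subspace $T$ on which $f$ is bijective, and $D(T)\le k'a$. Inequality \eqref{eq:master} with $s=lm-1$ gives $m\,\rf\ge2t+m\Delta-(j-1)$. Since $j-1<m$, the last lower bound follows.
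\end{IEEEproof}

\begin{example}
Let $q=256$, $m=4$, $k=8$, $l=4$ and $t=16384$. Let $f$ output the first two rows of every block. Lemma \ref{lem:SUR} gives $\rf\ge8185$, and Lemma \ref{lem:basic}(a) gives $\rf\ge8192$. The DRM bound cannot give more than $8193$. Theorem \ref{thm:window} with $j=2$ shows that $\rf=8196$.
\end{example}

\section{Conclusion}\label{sec_concl}
We identified two corrections to the sum-rank Plotkin-type bound of \cite{SUR} for linear functions. The loss of order $k$ can be reduced to order $\min\{\sqrt{kl},lm\}$, and no further if the bound is to hold for all $t$ and all such functions. For intermediate $t$, the redundancy contains a term of order $l\log_qt$ under the assumptions of Corollary \ref{cor:log}. In the range \eqref{eq:window}, suitable functions avoid this term once $k\ge lj^2$.

Three constants remain undetermined: the coefficient of $\sqrt{kl}$, the factor of two in Theorem \ref{thm:window}, and the coefficient of the logarithm when $m$ has no suitable divisor. The arguments rely on the rank structure of the blocks, and we make no claim about the $b$-symbol bounds of \cite{SUR}.

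\end{document}
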